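# The Critical Hölder Exponent for Model-Free Asymptotic Tracking with Prescribed Performance Is s/(s+1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers based on the robust integral of the sign of the error (RISE) produce a continuous input from a discontinuous state equation. This paper determines how regular the whole controller can be. We consider unknown single-input nonlinear systems in integrator-chain form, with positive input gain and exact measurement of the error state. The input needed for perfect tracking is assumed to have finite $C^s$ norm for some real $s>0$. For every $\theta<s/(s+1)$, we construct one finite-dimensional, time-invariant controller whose vector field and output map are locally $\theta$-Hölder. Started from a fixed internal state, it keeps the filtered error in a non-vanishing funnel, keeps all signals bounded, and drives the tracking error to zero. It does so for all such plants and all initial conditions in the funnel, without knowing any bound on the plant. For $\theta>s/(s+1)$, no such controller exists. Under the usual RISE hypotheses the threshold is $2/3$. The endpoint is left open, and the construction is an existence proof rather than a practical design.

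## I. Introduction

Prescribed performance control [2] and funnel control [3] confine the tracking error of an unknown nonlinear plant to a chosen envelope. RISE feedback [4] makes the error converge to zero under persistent smooth disturbances. Gkesoulis, Verginis, Karras and Bechlioulis [1] recently combined the two, aiming to obtain both properties by continuous feedback. As they point out, only the plant input is continuous. The controller integrates a sign function, so the closed loop is a Filippov system. Convergence also requires gains above plant-dependent thresholds.

Other routes to zero error have a comparable cost. The input is discontinuous in [5]. Higher-order sliding modes [6] place the discontinuity behind several integrators. The funnel shrinks to zero in [7], so the feedback becomes arbitrarily steep. The smooth design of [8] restricts the steady-state behavior of references and disturbances. Internal model designs [9], [10] need a known generator of these signals. The closest negative result is due to Bin, Astolfi and Marconi [11]. They give problems in which no smooth finite-dimensional regulator achieves asymptotic regulation robustly under unstructured $C^0$ perturbations.

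These results leave the range between smooth and discontinuous controllers unexplored. One might expect a continuous controller to fail as well: once the error vanishes it runs autonomously, so it would have to generate every admissible disturbance. A continuous vector field, however, can have many solutions through each point [12]. We show that a single Hölder field can generate a whole ball of $C^s$ to arbitrary accuracy, with vanishing feedback selecting the right signal causally. This differs from universal differential equations such as [13], where the entire signal is encoded in the initial condition.

The main obstacle is memory. Following a signal at all time scales requires information at each scale, while the dimension is fixed. Quantizing this information does not suffice, because a continuous system cannot make a discrete decision in bounded time [14]. We store each scale as a small displacement of a coarser one. The leftover binary decisions are then erased by one threshold shared among all scales.

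The contributions are as follows.

- For every real $s>0$ and $\theta<s/(s+1)$, one $\theta$-Hölder controller achieves prescribed performance and asymptotic tracking for the whole class of Section III, with no gain condition (Theorem 1). The class contains that of [1] when $s\le2$. For $s<1$ it contains nowhere differentiable disturbances.
- For $\theta>s/(s+1)$, every $\theta$-Hölder controller fails on a chain of integrators with an arbitrarily small $C^s$ disturbance (Theorem 2).

Several tools are borrowed. The multiscale embedding follows ideas of Assouad [15] and of Hunt and Kaloshin [16]. Running a recursion inside an ODE with alternating registers goes back to Branicky [17]. Estimating a disturbance by filtering the input is standard [18], as is dead-zone gain adaptation [19]. For integer $s$, the power $s/(s+1)$ also occurs in Levant's differentiators [6], whose last equation is discontinuous.

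Section II fixes notation and Section III states the problem. Section IV contains the design and the proofs. Section V gives an example, and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the maximum norm and $r_+=\max(r,0)$. The map $\mathrm{sat}_a$ clips each component to $[-a,a]$. The norm $\|\cdot\|_\theta$ is the supremum norm plus the $\theta$-Hölder seminorm in all variables. For $s>0$ put
$$m=\lceil s\rceil,\qquad \theta_s=\frac{s}{s+1}.$$
The space $C^s$ consists of bounded functions with $m-1$ bounded derivatives, the last of which is uniformly $(s-m+1)$-Hölder. For integer $s$, that derivative is Lipschitz. Solutions of ODEs are classical and need not be unique.

We use three standard facts.

**(F1)** If a compact metric space maps continuously into $\mathbb R^d$ with finite fibers, then it has dimension at most $d$ and embeds in $\mathbb R^{2d+1}$ [20].

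**(F2)** A finite-valued infimum of functions with a common modulus of continuity has that modulus. This underlies McShane's extension formula [21].

**(F3)** For polynomials of degree at most $p$, the maximum on $[0,1]$, the maximum on $[-1,2]$ and the largest coefficient are equivalent up to a factor $C^p$.

## III. Problem Formulation

Consider
$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=f(x,t)+g(x,t)u,\tag{1}$$
with unknown $f$ and $g$. For a reference $y_d$, let $\bar y_d=(y_d,\dots,y_d^{(n-1)})$ and $e=x-\bar y_d$. Fix $\lambda>0$ and define, as in [1],
$$\eta_i=\Big(\frac{d}{dt}+\lambda\Big)^{i-1}e_1\quad(i\le n),\qquad \xi=\frac{\eta_n}{\rho(t)}.$$
The vector $\eta$ is an invertible linear function of $e$, and $\dot\eta_i=-\lambda\eta_i+\eta_{i+1}$ for $i<n$. The bound $|\xi|<1$ therefore prescribes an envelope for $e_1$.

**Assumption 1.** The function $f$ is continuous, $g$ is continuously differentiable, and $g\ge g_{\min}>0$. For each compact $X$, the functions $f$, $g$ and the first derivatives of $g$ are bounded on $X\times\mathbb R_{\ge0}$, and $f$ is Lipschitz in $x$ there, uniformly in $t$. The functions $y_d,\dots,y_d^{(n)},\rho,\dot\rho$ are continuous and bounded, and $\inf\rho>0$.

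**Assumption 2.** The ideal input
$$u^*(t)=\frac{y_d^{(n)}(t)-f(\bar y_d(t),t)}{g(\bar y_d(t),t)}$$
belongs to $C^s(\mathbb R_{\ge0})$.

None of these bounds is known to the designer. The hypotheses of [1] imply both assumptions with $s=2$.

A **$\theta$-Hölder controller** is a system
$$\dot\zeta=F(\zeta,e,\xi),\qquad u=H(\zeta,e,\xi),\qquad \zeta(0)=\zeta_0\in\mathbb R^{n_c},\tag{2}$$
where $F$ and $H$ are $\theta$-Hölder on compact subsets of $\mathbb R^{n_c}\times\mathbb R^n\times(-1,1)$. It **solves problem $\mathcal P_s$** if, under Assumptions 1 and 2 and whenever $|\xi(0)|<1$, every maximal closed-loop solution satisfies the following:

- it exists on $[0,\infty)$, with $\sup_t|\xi(t)|<1$;
- $x$, $\zeta$ and $u$ are bounded;
- $e(t)\to0$.

Since $\zeta$ must stay bounded, a diverging gain cannot be hidden in the controller state.

## IV. Main Results

### A. Control design

Let $\mathcal V$ be the set of $v\in C^s(\mathbb R)$ that have norm at most one and vanish outside $[1,3]$. The design rests on the following signal generator, constructed in Section IV-C.

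**Lemma 1.** Let $0<\alpha<\theta_s$. There are an integer $N\le1100m/(\theta_s-\alpha)$ and a constant $C_0$ with the following property. For arbitrarily small negative powers $\tau$ of two, with $Y=\tau^{1/(1-\alpha)}$ and $t_i=i\tau$, there are maps
$$G:\mathbb R\times\mathbb R^N\to\mathbb R^N,\qquad h:\mathbb R\times\mathbb R^N\to[-1,1],$$
and paths $Z_v:[0,3]\to\mathbb R^N$, $v\in\mathcal V$, such that:

(a) $\|G\|_\alpha,\|h\|_\alpha\le C_0$. Both maps vanish for $|z|\ge C_0$. Moreover, $G=0$ for $t\notin[0,7/2]$ and $h=0$ for $t\notin[1,3]$.

(b) $Z_v(0)=0$. The path is continuously differentiable on each $[t_i,t_{i+1})$, its jumps are at most $C_0Y$, and
$$|\dot Z_v-G(t,Z_v)|+|v-h(t,Z_v)|\le C_0Y^\alpha .$$

(c) There are bounded continuous maps $\Phi_i,\Psi_i$, independent of $v$, such that $Z_v(t_i)=\Psi_i(q_i)$, where $q_0=0\in\mathbb R^{10m+3}$ and
$$q_i=\Phi_i\big(q_{i-1},v(t_i),\dots,v^{(m-1)}(t_i)\big).$$

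The dimensions and the Hölder norms do not depend on $\tau$.

Fix $\theta\in(0,\theta_s)$ and set $\alpha=(\theta+\theta_s)/2$. For each integer $p\ge0$, the window $[p,p+4]$ is served by a generator $(G_p,h_p)$ from Lemma 1, with step $\tau_p\le e^{-p^2}$ and corresponding $Y_p$. Four units, with states $z_0,\dots,z_3\in\mathbb R^N$, take the windows in turn. Define
$$\mu(t)=(1+t)^{-1/5},\qquad W=\max_i(\lambda/2)^{n-i}|\eta_i|.$$
The control law is
$$u=-\operatorname{artanh}\xi-L|\eta_n|^{\theta_s}\operatorname{sgn}\eta_n+L\sum_{p\ge0}h_p(t-p,z_{p\bmod4}),\tag{3}$$
$$\dot L=(W-\mu)_+,\qquad L(0)=1.\tag{4}$$

We next specify the signal that each unit generates. Choose a smooth function $\omega$, supported in $[1,3]$, with $\sum_{p\in\mathbb Z}\omega(t-p)=1$. Let $K(t)$ be $t_+^{m+1}e^{-t}$ times a polynomial of degree less than $m$, chosen so that
$$\int K=1,\qquad \int t^iK=0\quad(1\le i<m).$$
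This is possible because the moment matrix is positive definite.

During step $i$ of window $p$, let $\bar u$ hold a sample of $u$ taken within time $Y_p$ after $p+i\tau_p$. Let $\bar L_p\ge1$ be the sample of $L$ from the first step. Both are clipped at $p^2+1$. With $\gamma=\mu(p)^{-1/(1+s)}$, set
$$y_p(t)=\int_p^t\gamma K(\gamma(t-r))\,\bar u(r)\,dr,\qquad v_p(t-p)=\frac{\omega(t-p)\,y_p(t)}{\bar L_p}.\tag{5}$$

**Lemma 2.** The units can be built so that (3)–(5) form a $\theta$-Hölder controller whose order is at most an absolute constant times $N+m$. Along every solution, the states of the units are bounded by a fixed constant. If $v_p$ agrees on $[0,t-p]$ with a member of $\mathcal V$, then up to time $t$ the $p$-th term of the sum in (3) differs from $v_p$ by at most $CY_p^\alpha$.

*Proof.* We drop the index $p$ where possible. A *register* is a scalar state $y$, initially zero, whose value is $y/Y\in[-1,1]$. Divide each step into a fixed number of equal phases. Let $\psi\ge0$ be a bump of unit integral on the current phase, with $\psi\le C/\tau$ and $|\dot\psi|\le C/\tau^2$. Put $\beta=2/(1-\alpha)$ and
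$$\varrho_\nu(r)=\operatorname{sgn}(r)\min\{|r|/\nu,\ |r|^\alpha,\ 1\},$$
omitting the first entry when $\nu=0$. We use three operations.

*Erasing.* The equation $\dot y=-\beta Y\psi\varrho_0(y/Y)$ brings a register exactly to zero.

*Loading.* Let $S_\nu$ be the time-$\beta$ map of $\dot r=-\varrho_\nu(r)$, for $0<\nu<1$. It is an increasing homeomorphism fixing zero. Its Lipschitz constant on $[-1,1]$ is at most $e^{-1/\nu}$, since the flow is nonexpansive and reaches the linear zone by time $\beta/2$.

Let $M$ be a Lipschitz function of other variables, with values in $[-1,1]$. Starting from $y=0$, apply $\dot y=Y\psi_0S_\nu(M)$, where $\psi_0\ge0$ is a smooth pulse of unit integral and duration at most $Y$. Then apply $\dot y=\beta Y\psi\varrho_\nu(y/Y)$, which inverts $S_\nu$. The register now holds a value attained by $M$ during the pulse. For small $\nu$, the pulse field has arbitrarily small supremum and Lipschitz norms.

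*Pushing.* For a constant $B$, adding $2BY\psi\,\mathrm{sat}_1(y/Y)$ to a component of $\dot z$ contributes the displacement $2By$.

Apart from the pulse fields, these fields satisfy, uniformly in $\nu$,
$$\|\cdot\|_\theta\le CY^{1-\theta}/\tau=CY^{\alpha-\theta}.\tag{6}$$
To execute one step of a bounded Lipschitz recursion, we load the new values into spare registers, erase the old ones, copy back, and erase the spares.

On $[p,p+3]$ the unit obeys $\dot z=G(t-p,z)$ plus pushes. In each step it samples $u$, $L$ and $z$, and it updates the filter (5). This filter is linear of order at most $2m+1$, so its update is an exact recursion and supplies the derivatives required in Lemma 1(c). The unit then updates $q_i$ and pushes $z$ by $\Psi_i(q_i)$ minus the sample of $z$, clipped at $2BY$. All stored quantities have known bounds and are scaled into $[-1,1]$. Since there are finitely many steps, we may replace $\Phi_i,\Psi_i$ by Lipschitz maps that compute each $Z_v(t_i)$ within $Y$.

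Afterwards all registers are erased. For small $\tau$ we have $|\dot z|\le C_0+1$ until time $p+7/2$. On $[p+7/2,p+4]$ we erase $z$, using the erasing field with the fixed amplitude $4(C_0+1)$ in place of $Y$. Thus each unit is bounded and starts every window at zero, whatever its inputs were.

Suppose that $v_p$ agrees so far with $v\in\mathcal V$, and put $E=z-Z_v$. Assume $|E|\le BY$ at the start of a step. The push equals $-E$ at that time, up to $CY$. While $|E|\le4BY$, the remaining part of $\dot E$ is at most $C(BY)^\alpha$. Since $\tau Y^\alpha=Y$, its integral over the step is at most $CB^\alpha Y$. For large $B$, independent of $p$, it follows that $|E|<4BY$ during the step and $|E|\le CB^\alpha Y\le BY$ at the next step. Lemma 1(a) and (b) give the stated accuracy.

It remains to remove the explicit time dependence. By (6) and the Arzelà–Ascoli theorem, we can choose the generators so that $(G_p,h_p)$ is uniformly within $2^{-p}$ of a limit and the register and push fields have norm at most $2^{-p}$. Let $\mathcal F(t,\cdot)$ be a component of the unit dynamics, or the sum in (3). It is uniformly $\theta$-Hölder, it is Lipschitz in $(u,L)$, and
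$$|\mathcal F(t+4l,\cdot)-\mathcal F(t,\cdot)|\le C2^{-t}\qquad(l\in\mathbb N).$$
The clock $\kappa(t)=(\mu(t),\cos\frac{\pi t}2,\sin\frac{\pi t}2)$ solves a polynomial ODE, because $\dot\mu=-\mu^6/5$. For $t<t'$, choose $l\ge0$ with $|t'-t-4l|\le2$. Then $|t'-t-4l|\le C|\kappa(t)-\kappa(t')|$. If $l\ge1$, also $2^{-t}\le C(\mu(t)-\mu(t'))$. Hence
$$|\mathcal F(t,\cdot)-\mathcal F(t',\cdot)|\le C|\kappa(t)-\kappa(t')|^\theta .$$
The formula $\inf_t[\mathcal F(t,\cdot)+C|\kappa-\kappa(t)|^\theta]$ extends $\mathcal F$ to all $\kappa\in\mathbb R^3$. By (F2), it is $\theta$-Hölder in $\kappa$ and keeps its moduli in the other variables. Substituting (3) for $u$ gives a system of the form (2). ∎

### B. Stability proof

**Theorem 1.** For every real $s>0$ and every $\theta\in(0,\theta_s)$, the controller (3)–(5) is a $\theta$-Hölder controller that solves $\mathcal P_s$. It depends only on $n,\lambda,s,\theta$. Its order is at most an absolute constant times $\lceil s\rceil/(\theta_s-\theta)$.

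*Proof.* The regularity and the order follow from Lemmas 1 and 2. Solutions exist by Peano's theorem. Fix a maximal one. Constants may now depend on the plant, the reference, the funnel and the initial state.

**Step 1: funnel invariance.** As long as the solution exists, $|\eta_n|<\rho$. Thus $e$ and $x$ are bounded, and $L\le C(1+t)$. Assumption 1 gives
$$\dot\eta_n=g(x,t)(u-u^*)+O(W).\tag{7}$$
By (3), $\xi\dot\xi<0$ whenever $|\operatorname{artanh}\xi|>CL$. Since $L$ is nondecreasing,
$$|\operatorname{artanh}\xi|+|u|+|\dot e|\le CL.\tag{8}$$
The solution is therefore global.

Estimate (8) also shows that $u$ is $\theta$-Hölder in time on window $p$, with constant at most $e^{C(1+p)}$. Since $\tau_p\le e^{-p^2}$, for all large $p$ the samples are not clipped, $|\bar u-u|\le\mu$, and $LY_p^\alpha\le\mu$.

**Step 2: small errors stay small.** We claim that there is a constant $C_1$ such that, for all large $t$ and all $D\ge1$,
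$$W\le D\mu\ \text{ on }[t-4,t],\quad L(t-4)\ge C_1D\quad\Longrightarrow\quad|\eta_n(t)|\le\mu(t)/2.\tag{9}$$
Define
$$\Gamma=\int_0^{\eta_n}\frac{dr}{g(x_1,\dots,x_{n-1},\,x_n-\eta_n+r,\,t)}.$$
The derivative of $x_n-\eta_n$ does not contain $u$ and is bounded. Hence (7) gives
$$|\Gamma|\le CW,\qquad u-u^*=\dot\Gamma+O(W).\tag{10}$$

Consider a window with $t-4\le p\le t$. In (5), replace $\bar u$ by $u^*$ after time $t$. This does not change $y_p$ up to time $t$. Extend $u^*$ to a member of $C^s(\mathbb R)$. On $[p+1,p+3]$, the function $y_p$ is then a sum of three terms.

1. The convolution of the kernel with $u^*$ has $C^s$ norm at most $C$. By the moment conditions, it is within $C\gamma^{-s}$ of $u^*$.
2. The correction for the omitted past, $r<p$, is $O(e^{-\gamma/2})$ together with its first $m$ derivatives.
3. The remaining term is the convolution with $(\bar u-u^*)\mathbf 1_{[p,t]}$. Use (10) and integrate by parts. For $i\le m$, its $i$-th derivative is at most $CD\mu\gamma^{i+1}\le CD\gamma^{i-s}$. By interpolation, its $C^s$ norm is at most $CD$.

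Thus $y_p$ has $C^s$ norm at most $CD$ on this interval, and $|y_p-u^*|\le CD\mu^{\theta_s}$. For large $C_1$ we obtain $v_p\in\mathcal V$, so Lemma 2 applies. Also $|L-\bar L_p|\le CD\mu$ by (4). Summing over the windows, the last term of (3) is within $CD\mu^{\theta_s}$ of $u^*$ on $[t-1,t]$.

Enlarge $C_1$. By (7), whenever $|\eta_n|\ge\mu(t)/2$ on this interval,
$$\tfrac{d}{dt}|\eta_n|\le-\tfrac12g_{\min}L|\eta_n|^{\theta_s}.$$
Since $|\eta_n|\le\sup\rho$ and $\theta_s<1$, the level $\mu(t)/2$ is reached within unit time when $C_1$ is large. This proves (9).

**Step 3: boundedness and convergence.** The equations for $\eta_i$, $i<n$, give $\dot W\le-\lambda W/2$ almost everywhere on $\{W>|\eta_n|\}$. Also $\dot\mu/\mu\to0$. Thus, at large times with $|\eta_n|\le\mu/2$, the ratio $W/\mu$ decreases exponentially whenever it exceeds $1/2$.

Suppose that $L\to\infty$. There are two cases.

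In the first case, $W\le2\mu$ on arbitrarily late intervals of length four. After a sufficiently late one, (9) applies with $D=3$ for as long as $W\le3\mu$. Hence $W\le2\mu$ forever, and eventually $W\le\mu$. Then $L$ is eventually constant, a contradiction.

In the second case, every late interval of length four contains a time at which $W>2\mu$. By (8), $W-\mu\ge\mu/2$ for a duration at least $\mu/(CL)$ after that time. So $L^2$ increases by at least $\mu^2/C$ in every five time units. This gives $L\ge t^{3/10}/C$ for large $t$, and hence $L\mu\to\infty$. Since $W$ is bounded, (9) now applies at all large times with $D=C/\mu(t)$. Again $W\le\mu$ eventually, a contradiction.

Therefore $L$ is bounded. By (8), $u$ and $\dot e$ are bounded and $\sup|\xi|<1$. The function $(W-\mu)_+$ is integrable and Lipschitz, so it tends to zero. Thus $e\to0$. ∎

### C. Construction of the signal generator

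*Proof of Lemma 1.* Let $1/\epsilon=\lceil17/(\theta_s-\alpha)\rceil$ and $N=61m/\epsilon$. In this subsection, put
$$\tau_k=2^{-k^4},\qquad a_k=\tau_k^{1+s},\qquad A_k=k!\,\tau_{k-1}^s .$$
Take a large integer $k_0$, depending only on $s$ and $\alpha$, and let $k_j=\lceil(1+\epsilon)k_{j-1}\rceil$. The finest level is $J=k_{j_*}+1$, where $j_*\ge1$ is arbitrary. All inequalities below are asserted for large $k_0$. Until Step 6, constants depend on neither $k_0$ nor $J$.

Rescale time so that $[0,4]$ becomes $[0,\tau_{k_0-1}]$. Multiply the signals by a fixed constant so that their norms remain at most one. The step $\tau$ of the lemma corresponds to $\tau_J$.

**Step 1: cells.** An *instant* is a point of $\tau_J\mathbb Z\cap(0,\tau_{k_0-1})$. Its *level* is the least $k\ge k_0$ for which it lies in $\tau_k\mathbb Z$. For $k_0\le k\le J$, the instants of level $k-1$ cut $[0,\tau_{k_0-1})$ into half-open intervals, called *cells of level $k$*. Such a cell has length $\tau_{k-1}$ or $2\tau_{k-1}$. Its interior contains at most one instant of level below $k$, and that level is at most $k-2$.

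At an instant of level $k$, the *active* cells are the current cell of level $k$ and, if $k<J$, the two cells of level $k+1$ that meet there.

Assign the cells to five stacks, in order of increasing level. A cell of level $k$ avoids the stacks of the level-$(k-1)$ cells that it overlaps. It also avoids the stacks of the cells active at its interior instant of lower level, if there is one. At most four stacks are excluded, since two overlapped cells of level $k-1$ are both active at that instant.

The *parent* of a cell is the finest coarser current cell on the same stack, if any. As in the Tower of Hanoi, an active cell is always the finest on its stack. Consequently, a cell keeps its parent throughout its life.

The current cell $[b,b')$ of level $k$ carries a content $c_k\in\mathbb R^m$ and constant signs $\sigma_{k,i}\in\{\pm1\}$, $0\le i<m$. It represents the polynomial
$$P_k(t)=\frac{A_k}{a_k}\sum_{i<m}c_{k,i}\Big(\frac{t-b}{\tau_{k-1}}\Big)^i.$$
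Put $P=\sum_kP_k$. To *shift* the cell by $y\in\mathbb R^m$ means to add $y$ to $c_k$ and, recursively, to shift its parent by the vector with components
$$\sigma_{k,i}\big[\mathrm{sat}_{a_k}(c_{k,i}+y_i)-\mathrm{sat}_{a_k}(c_{k,i})\big].\tag{11}$$
The increment of each ancestor vanishes at $y=0$. It is $1$-Lipschitz in $y$ and $2k$-Lipschitz in $c=(c_k)_k$.

Initially all contents are zero and all signs are $+1$. At an instant $t$ of level $k<J$, apply the following map $T_t$.

1. Discard the ending cell of level $k+1$.
2. Create the new cell of level $k+1$. If it has no parent, give it content zero and signs $+1$. Otherwise write each component of the parent's content as $2a_{k+1}l+(-1)^lw$, with $l\in\mathbb Z$ and $|w|\le a_{k+1}$. Give the new cell the component $w$ and the sign $(-1)^l$, and then shift it by $4w$.
3. Shift the cell of level $k$ by the vector that restores $P$.
4. Clip every $c_l$ to $[-6a_l,6a_l]^m$.

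In item 2, $w$ is unique. The sign is ambiguous only when $|w|=a_{k+1}$, and we then choose $+1$. The parent's increment vanishes in this case, so the resulting contents are Lipschitz in $c$.

At an instant of level $J$, shift the cell of level $J$ so that $P$ becomes the Taylor polynomial of $v$ at $t$, of degree less than $m$. Only these instants read the signal. Let $c(t)$ denote the resulting right-continuous sequence of contents.

**Step 2: estimates for the cells.** For a cell $[b,b')$ of level $k$, let $\|\cdot\|_{[k]}$ be the largest coefficient of a polynomial in the variable $(t-b)/\tau_{k-1}$. An overlapping cell of level $l$ satisfies
$$\|P_l\|_{[k]}\le C\max\{1,(\tau_{k-1}/\tau_{l-1})^{m-1}\}\,A_l|c_l|/a_l .$$
Our scales satisfy
$$\sum_{l>k}\Big(\frac{\tau_{k-1}}{\tau_{l-1}}\Big)^{m-1}A_l\le\tau_{k-1}^s,\qquad \frac{\tau_{k-1}}{\tau_k}\,a_k\sum_{l<k}\frac{A_l}{a_l}\le\tau_{k-1}^s.\tag{12}$$
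The first inequality uses $s>m-1$. In the second, the left side is at most $k!\,\tau_{k-1}^s(\tau_k\tau_{k-2}/\tau_{k-1}^2)^s$, and the last factor is at most $2^{-sk^2}$.

Let $\mathcal B=\prod_l[-6a_l,6a_l]^m$. For $c\in\mathcal B$, items 1 and 2 change $P$ by at most $C\tau_{k-1}^s$ in $\|\cdot\|_{[k]}$. By (12), the map from a shift $y$ to $a_k/A_k$ times the change of $P$ is the identity plus a $\frac12$-Lipschitz map. Item 3 therefore has a unique solution, with $|y|\le Ca_k/k!$. Taylor's theorem gives the same conclusion at level $J$ along the actual sequence. Ratios of consecutive scales are at most $2^{Ck^3}$. We obtain:

**(A)** An operation of level $k$ moves $c$ by at most $a_k/10$. For $k<J$ and fixed signs, $T_t:\mathcal B\to\mathcal B$ has Lipschitz constant at most $2^{Ck^3}$.

**(B)** During the life of a cell of level $k$, its content oscillates by at most $\delta_ka_k$, where $\delta_k=C/k!$. In particular $|c_k(t)|\le5.1a_k$, and no clipping occurs when an operation is applied to $c(t)$.

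To prove (B), argue by induction over the instants and write
$$P_k=P-\sum_{l>k}P_l-\sum_{l<k}P_l .$$
In $\|\cdot\|_{[k]}$, the first two terms vary by at most $C\tau_{k-1}^s$, by Taylor's theorem and (12). An interior instant of level at most $k-2$ preserves the last sum. The other interior instants move the coarser contents by a total of at most
$$\sum_{l\ge k}\frac{2\tau_{k-1}}{\tau_l}a_l\le\frac{4\tau_{k-1}}{\tau_k}a_k .$$
By (12), the last sum also varies by at most $C\tau_{k-1}^s$. Since a cell is created with $|c_k|\le5a_k$, this proves (B).

A parent moves only through its child, by (11). This gives the first of two further facts.

**(C)** Each component of the parent's content equals $2a_kl+(-1)^l\mathrm{sat}_{a_k}(c_{k,i})$ for an integer $l$, where $c_k$ is the child's content.

**(D)** If $|c_{k,i}|\ge3a_k$, then the contents produced by a sequence of operations of strictly decreasing levels do not depend on $\sigma_{k,i}$.

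Indeed, operations of level at least $k$ move $c_{k,i}$ by less than $a_k$ in total, so (11) vanishes. Operations of lower level do not use this sign.

**Step 3: forgetting the signs.** The signs depend discontinuously on $v$, so they cannot all be stored. Nor may we forget a sign as soon as (D) applies, since the content could later return. We construct one threshold that no coordinate crosses in the wrong direction.

A *coordinate* $\iota$ is a pair consisting of a cell $[b,b')$, of level $k$, and an index $i<m$. Its *depth* is
$$d_\iota(t)=5-\frac{|c_{k,i}(t)|}{a_k}-\frac{t-b}{2\tau_{k-1}} .$$
Set $\Theta(0)=0$. For consecutive points $t<t^+$ of $\tau_J\mathbb Z$, set
$$\Theta(t^+)=\max\Big\{0,\ \max_\iota\Big[d_\iota(t^+)-\frac5{\delta_J}\big(d_\iota(t)-\Theta(t)\big)_+\Big]\Big\},\tag{13}$$
where $\iota$ ranges over the coordinates alive at both times. Once $d_\iota\le\Theta$, this inequality persists for the life of $\iota$.

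We claim that $\Theta\le1$. Suppose $\Theta(t)>0$, and let $\iota$, of level $k$, be a maximizer in the step ending at $t$. Then $\Theta(t)\le d_\iota(t)$. Since $d_\iota\le5$, we also have $d_\iota\le\Theta+\delta_J$ at the preceding grid point. Let $t'$ be the earliest grid point in the life of $\iota$ at which this last inequality holds. By (B),
$$\Theta(t)-\Theta(t')\le2\delta_k-\frac{t-t'}{2\tau_{k-1}}.\tag{14}$$
Repeat the argument from $t'$ until a zero of $\Theta$ is reached. This tiles an interval by segments. Because each $t'$ was chosen earliest, no coordinate is used twice.

If consecutive segments of level at least $k$ tile an interval $I$, then the right sides of (14) sum to at most
$$7m\delta_k-\frac{|I|}{4\tau_{k-1}}.\tag{15}$$
We prove this by downward induction on $k$. The number $r$ of segments of level $k$ is at most $m(|I|/\tau_{k-1}+2)$. The finer segments form at most $r+1$ intervals $I'$, and there are none when $k=J$. By induction, each contributes at most $\delta_k-|I'|/(2\tau_{k-1})$. The total is at most $(3r+1)\delta_k-|I|/(2\tau_{k-1})$. This gives (15), because $12m\delta_k\le1$. Hence $\Theta\le7m\delta_{k_0}\le1$.

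Define the *memory* at a grid time by
$$\mathcal M=(c,\Theta,\hat\sigma),\qquad \hat\sigma_\iota=\sigma_\iota\,(d_\iota-\Theta)_+ .$$
It has three properties.

*It can be updated recursively.* If $\hat\sigma_\iota\ne0$, the sign is known. Otherwise $d_\iota\le1$, so $|c_{k,i}|\ge3a_k$ and the sign is irrelevant by (D). In that case $\hat\sigma_\iota$ remains zero, by (13). New signs are functions of $c$. Thus the next memory is determined by $\mathcal M$ and the values of $v,\dots,v^{(m-1)}$ at the next instant.

*It is continuous in $v$.* Give $\mathcal V$ the topology of uniform convergence of derivatives up to order $m-1$, in which it is compact. Argue by induction over the instants, near a fixed $v_0$. A sign created unambiguously for $v_0$ is locally constant. An ambiguous sign is created with $|c_{k,i}|=5a_k$. By (B) and (D), it is irrelevant to the contents for all nearby $v$. For $v_0$, its depth at creation is $0\le\Theta$, so the factor $(d_\iota-\Theta)_+$ vanishes throughout its life. Hence $c$, $\Theta$ and $\hat\sigma$ are continuous at $v_0$.

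*Its range embeds in $\mathbb R^{10m+3}$.* By (C), the finest content on each stack and the value of $\Theta$ determine $\mathcal M$ up to finitely many possibilities. Apply (F1) with $d=5m+1$.

**Step 4: smooth paths.** Put $\Delta_j=\tau_{k_j}$ and $\ell_j=a_{k_j}=\Delta_j^{1+s}$. Then
$$\ell_{j-1}^{1+5\epsilon}\le\ell_j\le\ell_{j-1}^{1+4\epsilon},\qquad \ell_{j-1}/\Delta_j\le\ell_{j-1}^{\theta_s-5\epsilon}.\tag{16}$$
At stage $j$, the symbol $\lesssim$ denotes inequality up to a factor $2^{Ck_j^3}$. Any such factor is at most $\ell_{j-1}^{-\epsilon/2}$.

Fix a function $\chi:[0,1]\to[0,1]$ with $m+1$ continuous derivatives. We require it to vanish on $[0,\frac12]$, to be a polynomial on $[\frac12,1]$, and to agree with the constant $1$ to order $m+1$ at $1$.

Fix $v$, and hence the signs used in each $T_t$. We define maps $Z^j(t,c)\in\mathbb R^N$ for $c\in\mathcal B$, starting from $Z^0=0$. Each is a polynomial in $t$, of degree at most $Cj$, on each half of every interval of the grid $\Delta_j\mathbb Z$. We only need the first three quarters of the horizon, so its right end plays no role.

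Let $I=[b,b')$ be an interval of this grid, let $I^+$ be the next one, and write $\ell=\ell_{j-1}$. Define the polynomial
$$\pi_I(c)=\Big(Z^{j-1}(\cdot,c),\ \Delta_j\sum_{k\le k_j}P_k\Big)\quad\text{on }I,$$
and identify it with its coefficient vector in the variable $(t-b)/\Delta_j$.

Let $\mathcal A(\pi)$ list the sines and cosines of $\ell^{-r\epsilon}$ times each coefficient, for $r=-1,0,\dots,1/\epsilon$. This map is $\ell^{-1}$-Lipschitz. By selecting a suitable $r$, we see that
$$\ell\le|\pi-\pi'|\le\ell^{-\epsilon}\quad\Longrightarrow\quad|\mathcal A(\pi)-\mathcal A(\pi')|\ge\ell^\epsilon/2.\tag{17}$$
Put $R_I(c)=\ell\,\Xi_I\mathcal A(\pi_I(c))$. Here $\Xi_I$ is a matrix with $N$ rows and entries in $[-1,1]$. It is independent of $v$ and will be chosen in Step 5.

With $T=T_{b'}$ and $\chi=\chi((t-b)/\Delta_j)$, define for $t\in I$
$$Z^j(t,c)=Z^{j-1}(t,c)+\chi D_I(t,c)+(1-\chi)R_I(c)+\chi R_{I^+}(Tc),\tag{18}$$
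where
$$D_I(t,c)=\begin{cases}0,&b'\in\Delta_{j-1}\mathbb Z,\\ Z^{j-1}(t,Tc)-Z^{j-1}(t,c),&\text{otherwise.}\end{cases}$$
By induction, $Z^j(\cdot,c)$ has $m+1$ continuous derivatives inside $I$. It also joins $Z^j(\cdot,Tc)$ to order $m+1$ at $b'$. Thus (18) anticipates every operation of level at most $k_j$.

By (A) and (F3), one plus the Lipschitz constant in $c$ grows by a factor at most $2^{Ck_j^3}$ at stage $j$. Since $k_j$ grows geometrically, the accumulated constant is $\lesssim1$. When $D_I\ne0$, the map $T$ moves points by at most $\ell_{j-1}$. Using (F3) again, we get, for $r\le m+2$,
$$|\partial_t^r(Z^j-Z^{j-1})|\lesssim\ell_{j-1}\Delta_j^{-r},\qquad \operatorname{Lip}_c(\partial_t^rZ^j)\lesssim\Delta_j^{-r}.\tag{19}$$

We also need the following comparison. For $c=c(t)$ with $t\in I$, regarding both sides as polynomials in time,
$$|\pi_I(c)-\pi_{I^+}(Tc)|\lesssim\ell\quad\text{on }I.\tag{20}$$
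For the last component, $T$ preserves $\sum_{k\le k_j+1}P_k$, and $\Delta_jA_{k_j+1}\lesssim\ell_j$. For the other components, if $b'\notin\Delta_{j-1}\mathbb Z$, first replace $Tc$ by $c$, at a cost $\lesssim\ell$. In either case the two polynomials then agree to order $m+1$ at $b'$. By (19), their Taylor remainders are
$$\lesssim\sum_{i<j}\ell_{i-1}(\Delta_j/\Delta_i)^{m+2}\le\sum_{i<j}\ell_{i-1}\ell_j/\ell_i\le j\ell,$$
since $\ell_{i-1}/\ell_i$ increases with $i$. Fact (F3) now gives (20).

Set $Z_v(t)=Z^{j_*}(t,c(t))$. We check that this is determined by the memory. Unwinding (18), $Z^j(t,\cdot)$ depends on $v$ only through compositions $T_{b_r}\circ\cdots\circ T_{b_1}$ with
$$t=b_0<b_1<\dots<b_r,\qquad b_i\in\Delta_{j_i}\mathbb Z,\qquad b_i-b_{i-1}\le\Delta_{j_i}/2,$$
where $j\ge j_1>\dots>j_r$. Hence $b_i$ is the first point of $\Delta_{j_i}\mathbb Z$ after $t$. The levels of these operations strictly decrease. They use only signs of cells of level at most $k_j$ that are alive at time $t$. By (D), forgotten signs are irrelevant. As in Step 3, $Z_v(t)$ is therefore a function of the memory and is continuous in $v$.

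Since $\mathcal V$ is compact, the induced update and output maps are continuous on their compact domains. Embed each memory range in $\mathbb R^{10m+3}$ and extend the maps by Tietze's theorem. This proves (c).

**Step 5: position determines velocity and output.** We choose the matrices stage by stage. At time $t\in I$, let $\Pi$ denote $\pi_I(c(t))$ if $\chi\le\frac12$, and $\pi_{I^+}(Tc(t))$ otherwise. Primes refer to a second signal at the same time. We claim that the matrices of stage $j$ can be chosen so that, along all actual sequences,
$$|Z^j-Z'^j|\le\tfrac12\ell^{1+2\epsilon}\quad\Longrightarrow\quad|\Pi-\Pi'|\le2\ell.\tag{21}$$

First we count configurations to accuracy $\ell^4$. Contents with $6a_k\le\ell^4$ may be ignored. The remaining levels are at most $2k_j$. The horizon splits into at most $12\ell^{-4}$ dyadic intervals, shorter than $\ell^4$, on each of which the remaining cells do not change.

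Fix a stack and a component. Its finest remaining content, of level $k$, needs at most $18a_k/\ell^4$ grid values. By (C), a parent of level $l$ is one of at most $9a_l/a_k$ functions of its child of level $k$, each $1$-Lipschitz. The product telescopes and is at most $\ell^{-5}$. There are $5m$ such chains and at most $mk_j$ relevant signs.

Consequently, at most $\ell^{-60m}$ triples $(t,v,v')$ approximate all others within $2\ell^4$ in time and contents, with the same relevant signs, the same $I$, and the same choice of $\Pi$. By (19), passing to the approximating triple changes $Z^j$ and $\Pi$ by at most $\ell^2$, whatever the matrices are.

Choose all entries of the matrices independently and uniformly in $[-1,1]$. Consider one of these triples with $|\Pi-\Pi'|\ge\ell$. Since $|\Pi|,|\Pi'|\lesssim1$, (17) applies. Each component of $Z^j-Z'^j$ then contains a matrix entry with coefficient at least $\ell^{1+\epsilon}/4$ in absolute value. The rows are independent, so
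$$\mathbb P\big(|Z^j-Z'^j|\le\ell^{1+2\epsilon}\big)\le(4\ell^\epsilon)^N=4^N\ell^{61m}.$$
The union bound is $4^N\ell^m<1$. Some choice of matrices therefore satisfies (21).

By (16) and (19), $|Z_v-Z^j|\le\ell^{1+3\epsilon}$. Suppose that $|Z_v(t)-Z_{v'}(t)|\le\ell^{1+3\epsilon}$. Then (21), (20) and (F3) give $|\pi_I-\pi_I'|\lesssim\ell$. Hence the two values of $\partial_tZ^{j-1}$, and the two values of $\sum_{k\le k_j}P_k$, differ by $\lesssim\ell/\Delta_j$. The later stages are bounded by (19), and $|v-\sum_{k\le k_j}P_k|\lesssim\Delta_j^s$. With (16), we conclude that
$$|Z_v(t)-Z_{v'}(t)|\le\ell^{1+3\epsilon}\ \Longrightarrow\ |\dot Z_v(t)-\dot Z_{v'}(t)|+|v(t)-v'(t)|\le\ell^{\theta_s-7\epsilon}.\tag{22}$$

Similarly,
$$|t-t'|\le\ell^{1+3\epsilon}\ \Longrightarrow\ |\dot Z_v(t)-\dot Z_v(t')|\le\ell^{\theta_s-7\epsilon}.\tag{23}$$
To see this, note that $|t-t'|\le\ell\le\Delta_j$ and consider $\partial_tZ^j(t,c(t))$. Its continuous variation is $\lesssim\ell/\Delta_j$, by (19). It has no jumps at instants of level at most $k_j$. The finer instants move $c$ by at most $\sum_{k>k_j}2\Delta_ja_k/\tau_k\le\ell_j$, and so contribute $\lesssim\ell_j/\Delta_j$. The later stages are again bounded by (19).

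**Step 6: the maps $G$ and $h$.** Constants may now depend on $k_0$, but not on $J$. The choice of $\epsilon$ gives
$$\ell_{j-1}^{\theta_s-7\epsilon}\le\big(\ell_j^{1+3\epsilon}\big)^\alpha .$$
Put $Y=\tau_J^{1/(1-\alpha)}$. Since $1/(1-\alpha)<1+s$, we have $\ell_{j_*}^{1+3\epsilon}\le a_J\le Y$. The path $Z_v$ jumps only at instants of level $J$. By (A) and (19), these jumps are at most $Y$. Its velocity is bounded, so $|Z_v(t)-Z_v(t')|\le C(|t-t'|+Y)$.

Apply (22) and (23) at the finest stage whose hypothesis holds, and use boundedness if there is none. The signals are uniformly $\alpha$-Hölder. The triangle inequality therefore gives
$$|\dot Z_v(t)-\dot Z_{v'}(t')|+|v(t)-v'(t')|\le C\big(|t-t'|+|Z_v(t)-Z_{v'}(t')|+Y\big)^\alpha.\tag{24}$$
At $t=0$ all cutoffs vanish. Thus $\dot Z_v(0)=0$, and $Z_v(0)$ does not depend on $v$. Subtract this constant from all paths and undo the initial rescaling. Define, componentwise,
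$$G(t,z)=\inf_{v,t'}\Big[\dot Z_v(t')+C\big(|t-t'|+|z-Z_v(t')|\big)^\alpha\Big].$$
Define $h$ in the same way, with $v(t')$ in place of $\dot Z_v(t')$. By (F2) and (24), these maps are uniformly $\alpha$-Hölder and satisfy (b).

Finally, clip $G$ at $Ct_+^\alpha$, and clip $h$ at $\min\{1,C\operatorname{dist}(t,\mathbb R\setminus[1,3])^\alpha\}$. This preserves (b), because $\dot Z_v$ and $v$ obey these bounds up to $CY^\alpha$. Fixed Lipschitz cutoffs for large $|z|$ and for $t>3$ give (a). ∎

### D. Optimality of the exponent

**Theorem 2.** Let $s>0$ and $\theta_s<\theta\le1$. Take $g=1$, $y_d=0$, any admissible $\rho$, and any initial state with $|\xi(0)|<1$. For every $\theta$-Hölder controller there is an infinitely differentiable disturbance $f=w(t)$, of arbitrarily small $C^s$ norm, with the following property. Some maximal solution is not global, or has unbounded $\zeta$, or has $e\not\to0$. In particular, no $\theta$-Hölder controller solves $\mathcal P_s$.

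*Proof.* We may assume $\theta<1$, so that $\theta/(1-\theta)>s$. Fix $\delta>0$ and a smooth bump $\psi$ of unit integral, supported in $(0,1)$.

For an integer $R\ge0$, let $C_R\ge1$ bound $|F|$ and the Hölder constants of $F$ and $H$ on $\{|\zeta|\le R+1,\ |e|\le1,\ |\xi|\le\frac12\}$. Choose $r=r(R)\in(0,1/C_R]$ such that
$$C_R(C_Rr)^{\theta/(1-\theta)}\le\delta r^s/2.\tag{25}$$

We construct the disturbance and the solution together. Suppose both are defined up to the integer time $p$. Let $R=\lceil\max_{t\le p}|\zeta(t)|\rceil$ and $r=r(R)$. Choose a solution of
$$\dot{\bar\zeta}=F(\bar\zeta,0,0),\qquad\bar\zeta(p)=\zeta(p),$$
on $[p,p+r]$. It stays in the ball of radius $R+1$. On $[p,p+1]$ put
$$w(t)=\pm\delta r^s\psi\big((t-p)/r\big),$$
with the sign of $\int_p^{p+r}H(\bar\zeta,0,0)\,dt$, taking $+$ if this integral is zero. Continue the closed-loop solution maximally. If it ends by time $p+1$, set $w=0$ afterwards, and we are done. In every case $\|w\|_{C^s}\le C\delta$.

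Suppose that the resulting solution is global, that $\zeta$ is bounded, and that $e\to0$. Then $\xi\to0$, and $R$ and $r$ are eventually constant. Let $\epsilon_p\to0$ be a positive bound for $|e|$ and $|\xi|$ on $[p,p+1]$. On $[p,p+r]$, the function $y=|\zeta-\bar\zeta|+\epsilon_p$ satisfies $\dot y\le C_Ry^\theta$. Hence $y^{1-\theta}\le\epsilon_p^{1-\theta}+C_Rr$. By (25),
$$|u-H(\bar\zeta,0,0)|\le\delta r^s/2+o(1).$$
Since $\dot e_n=u+w$, the choice of sign gives
$$|e_n(p+r)-e_n(p)|\ge\delta r^{1+s}/2-o(1).$$
This contradicts $e\to0$. ∎

**Remark 1.** The proof explains the exponent. In time $r$, two solutions of a $\theta$-Hölder equation separate by at most order $r^{1/(1-\theta)}$, and their outputs by order $r^{\theta/(1-\theta)}$. Two $C^s$ disturbances with the same past can separate by order $r^s$. Theorem 1 shows that, away from equality of these exponents, there is no further obstruction.

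**Remark 2.** For $s=2$, the plants in Theorem 2 satisfy the hypotheses of [1]. The critical exponent for the class of [1] is therefore exactly $2/3$.

## V. Example

Consider the ship-steering model used in [1], with an added disturbance:
$$\dot x_1=x_2,\qquad \dot x_2=-\frac{x_2+ax_2^3}{K_1}+\frac{K_2}{K_1}u+w(t).$$
For a sinusoidal reference, Assumption 2 holds whenever $w\in C^s$. One controller from Theorem 1 then serves all $K_1,K_2>0$, all $a$, all sinusoids and all such disturbances. Its exponent can be any number below $2/3$ if $w$ is bounded with two bounded derivatives. The corresponding limits are $1/2$ for bounded Lipschitz $w$, and $1/4$ for bounded $\frac13$-Hölder $w$. We report no simulation, since the scales in the construction are far below numerical precision.

## VI. Conclusion and Future Work

For the class considered here, model-free asymptotic tracking inside a non-vanishing funnel needs neither a discontinuity nor an unbounded gain. The attainable Hölder regularity of the controller is determined by the smoothness $s$ of the ideal input, with threshold $s/(s+1)$.

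The case $\theta=s/(s+1)$ remains open. So does the question of whether the controller order must grow as the threshold is approached. The construction assumes exact measurements and exact initialization of the controller, and no robustness to noise is claimed. Finding a practical controller with a continuous state equation is a natural next problem.
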